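\documentclass[11pt]{amsart}
\usepackage[left=3.5cm, right=2.5cm, top=3cm, bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{Optimal stopping of an $\alpha$-Brownian bridge on a time grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every $\alpha>0$ we find the exact order of the value lost when an $\alpha$-Brownian bridge may be stopped only at the times $k/n$. The usual order $1/n$ is out of reach precisely when $1/(4\alpha_c)\le\alpha\le\alpha_c$, where numerically $\alpha_c\approx2.28$. For the Brownian bridge the loss is asymptotic to a multiple of $n^{-\rho}$, where $\rho\approx0.731$ comes from a zero of a parabolic cylinder function. The slowest rate, $n^{-1/2}(\log n)^{-3/2}$, occurs at $\alpha=1/2$. A quadratic grid restores the order $1/n$, and no deterministic choice of $n$ dates has a better order.
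\end{abstract}

\maketitle

\section{Introduction}\label{S:Intro}

Fix $\alpha>0$ and let $W$ be a standard Brownian motion. The $\alpha$-Brownian bridge is the solution of
\[ dX_t=dW_t-\frac{\alpha X_t}{1-t}\,dt,\qquad X_0=0,\quad 0\le t<1, \]
completed by its almost sure limit $X_1=0$. G\"orgens~\cite{Gor14} computed $V(\alpha)=\sup_\tau\E X_\tau$, where $\tau$ runs through the stopping times of $W$ with values in $[0,1]$. The supremum is attained at
\[ \tau^*=\inf\{t\ge0: X_t\ge B\sqrt{1-t}\} \]
for a constant $B=B(\alpha)>0$.

This rule requires the freedom to stop at any instant. We ask how close one can come to $V(\alpha)$ with finitely many dates. For $n\in\N$ and $p\ge1$ let
\[ V_{n,p}(\alpha)=\sup\big\{\E X_\tau:\ \tau\text{ is a stopping time with values in }\{t_0,\dots,t_n\}\big\}, \]
where $t_k=1-(1-k/n)^p$. The main case is that of equally spaced dates, $p=1$. If $X$ models a stock price pinned at a strike, as in~\cite{Gor14}, then $V_{n,1}$ is the value for a seller who can trade only at regular intervals.

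The reward is linear, so one would expect a loss of order $1/n$. We prove that every stopping rule loses more than this on a whole interval of parameters, which includes the Brownian bridge. There are an explicit exponent $\rho(\alpha)$ and a constant $\alpha_c>1$ such that, for fixed $\alpha$ and $n\to\infty$,
\begin{equation}\label{E:Main}
V(\alpha)-V_{n,1}(\alpha)\sim c(\alpha)\cdot
\begin{cases}
n^{-1/2}(\log n)^{-3/2}, & \text{if }\alpha=1/2,\\
n^{-\rho(\alpha)}, & \text{if }1/(4\alpha_c)<\alpha<\alpha_c,\ \alpha\ne1/2,\\
n^{-1}\log n, & \text{if }\alpha=1/(4\alpha_c)\text{ or }\alpha=\alpha_c,\\
n^{-1}, & \text{otherwise,}
\end{cases}
\end{equation}
with $0<c(\alpha)<\infty$. In the second line, $\rho(\alpha)$ takes every value in $(1/2,1)$ exactly twice. This follows from Theorem~\ref{T:Loss}, which treats all $p\ge1$, and Theorem~\ref{T:Exp}, which describes $\rho$. For $p=2$ the loss has order $1/n$ for every $\alpha$, and by Theorem~\ref{T:Any} no deterministic set of $n$ dates improves on that order.

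The continuous problem for $\alpha=1$ was solved in~\cite{She69} and~\cite{Eks09}. Later extensions, such as~\cite{Azz24,DAu19,DeA20,Hob25}, also concern stopping in continuous time. For diffusions with Lipschitz coefficients, the loss on an equally spaced grid is $O(n^{-1/2})$ for Lipschitz rewards and $O(1/n)$ for semiconvex ones~\cite{Bal03}. The closest earlier result is that of Dupuis and Wang~\cite{Dup05}, who showed in a time-homogeneous problem that the loss is asymptotic to an explicit multiple of the mesh. These results do not cover a drift that is singular at the horizon, and to our knowledge the rate was not known even for $\alpha=1$.

Three ingredients below have a history. The random walk problem that describes the neighborhood of the boundary is due to Chernoff~\cite{Che65}; for its connection with ladder heights see~\cite{Hog86,Lai07}. Eigenvalues of the Ornstein--Uhlenbeck operator appear as exponents for square root boundaries in Breiman~\cite{Bre67}. Graded grids like ours were used by Geiss~\cite{Gei02} to repair the rate of discrete hedging.

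\section{The loss on a grid}\label{S:Loss}

Put $\kappa=2\alpha-1$, $s=-\log(1-t)$ and $Y_s=X_t/\sqrt{1-t}$. Then
\[ dY_s=-\tfrac{\kappa}{2}Y_s\,ds+d\beta_s \]
for a Brownian motion $\beta$, and the reward at time $s$ is $e^{-s/2}Y_s$. We write $\E_y$ for expectation when $Y_0=y$. An expression containing a factor $e^{-\sigma/2}$ is read as $0$ on $\{\sigma=\infty\}$. The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and $p$.

We recall the solution from~\cite{Gor14}. The value function $f(y)=\sup_\sigma\E_y[e^{-\sigma/2}Y_\sigma]$ is continuously differentiable, equals $y$ for $y\ge B$, tends to $0$ at $-\infty$, and solves
\begin{equation}\label{E:ODE}
f''-\kappa yf'-f=0\qquad\text{for }y<B.
\end{equation}
Moreover $V(\alpha)=f(0)$, and $T=\inf\{s:Y_s\ge B\}$ is optimal. Thus $f(y)=B\,\E_ye^{-T/2}$ for $y\le B$.

An integral form of $f$ will be convenient. For $\nu>0$ let
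\[ I_\nu(x)=\int_0^\infty v^{\nu-1}e^{xv-v^2/2}\,dv,\qquad\text{so that}\qquad I_\nu'=I_{\nu+1},\quad I_{\nu+2}=xI_{\nu+1}+\nu I_\nu . \]
In particular $(e^{-x^2/2}I_{\nu+1})'=\nu e^{-x^2/2}I_\nu$. For $\alpha\neq1/2$ set $x=\sqrt{|\kappa|}\,y$, $b=\sqrt{|\kappa|}\,B$ and
\[ \nu=\nu(\alpha)=\begin{cases}1/(2\alpha-1),&\text{if }\alpha>1/2,\\ 2\alpha/(1-2\alpha),&\text{if }\alpha<1/2.\end{cases} \]
Substitution in~\eqref{E:ODE} shows that, on $(-\infty,B]$, the function $f$ is a multiple of $I_\nu(x)$ if $\alpha>1/2$ and of $e^{-x^2/2}I_{\nu+2}(x)$ if $\alpha<1/2$. In the first case the relation $Bf'(B)=f(B)$ reads
\begin{equation}\label{E:b}
b\,I_{\nu+1}(b)=I_\nu(b).
\end{equation}
In the second case it reads $(\nu+1)bI_{\nu+1}(b)=I_{\nu+2}(b)$, which is again~\eqref{E:b} by the recurrence. For $\alpha=1/2$ we have $B=1$ and $f(y)=e^{y-1}$ on $(-\infty,1]$.

Let $\mu(b)$ be the lowest eigenvalue of $-\partial_x^2+x\partial_x$ in $L^2((-\infty,b),e^{-x^2/2}dx)$ with a Dirichlet condition at $b$. Equivalently, $\mu(b)$ is the smallest $\mu$ with $D_\mu(-b)=0$, where $D_\mu$ is the parabolic cylinder function. The lowest eigenvalue is $1$ on $(-\infty,0)$ and $0$ on the whole line, so $0<\mu(b)<1$ for $b>0$. Define $\rho(1/2)=1/2$ and, for $\alpha\ne1/2$,
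\begin{equation}\label{E:rho}
\rho(\alpha)=\frac12+\frac{|\kappa|}{2}\,\mu(b)+\frac{|\kappa|-\kappa}{4}=1+\Big|\alpha-\frac12\Big|\,\big(\mu(b)-\nu\big).
\end{equation}
The first expression shows that $\rho(\alpha)>1/2$ for $\alpha\ne1/2$.

\begin{theorem}\label{T:Loss}
Fix $\alpha>0$ and $p\ge1$, and write $\rho=\rho(\alpha)$ and $\varepsilon_n=V(\alpha)-V_{n,p}(\alpha)$. There is a constant $c\in(0,\infty)$ such that, as $n\to\infty$,
\begin{enumerate}
\item if $p\rho>1$, or if $\alpha=1/2$ and $p=2$, then $\varepsilon_n\sim c/n$, and
\[ c=\frac{p\alpha B}{4}\,\E\big[(1-\tau^*)^{1/2-1/p};\ \tau^*<1\big]; \]
\item if $p\rho=1$ and $\alpha\ne1/2$, then $\varepsilon_n\sim c\,n^{-1}\log n$;
\item if $p\rho<1$, then $\varepsilon_n\sim c\,n^{-p\rho}$ for $\alpha\ne1/2$, and $\varepsilon_n\sim c\,n^{-p/2}(\log n)^{-3/2}$ for $\alpha=1/2$.
\end{enumerate}
\end{theorem}

The quadratic grid always falls under (i), so for every $\alpha>0$
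\begin{equation}\label{E:Quad}
\lim_{n\to\infty}n\big(V(\alpha)-V_{n,2}(\alpha)\big)=\frac{\alpha B}{2}\,\Prob(\tau^*<1).
\end{equation}

\begin{remark}[The case $\alpha=1$]
Here $\nu=1$ and $b=B\approx0.84$ is Shepp's constant. Hence $\rho(1)=(1+\mu(B))/2<1$, and equally spaced dates fall under (iii). On the quadratic grid the loss is asymptotic to $B/(2n)$.
\end{remark}

We prove Theorem~\ref{T:Loss} in the rest of this section. The loss is compared with a functional $U$ of the hitting time $T$. Both have a mean value property below a thin layer at the boundary, so it suffices to compare them at the edge of that layer and near the horizon.

\subsection{The loss function}
Write $d=B-y$ and $g(y)=f(y)-y$. By the formulas above, $f$, $f'$ and $f''$ are positive and bounded on $(-\infty,B)$, and~\eqref{E:ODE} gives $f''(B-)=2\alpha B$. Hence $g=0$ for $d\le0$, and
\begin{equation}\label{E:g}
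c\min(d^2,1)\le g(y)\le Cd^2\quad\text{for }d\ge0,\qquad g(y)\sim\alpha Bd^2\quad\text{as }d\searrow0 .
\end{equation}
Apply It\^o's formula to $e^{-s/2}f(Y_s)$. This process tends to $0$, and its martingale part is bounded in $L^2$. So for every stopping time $\sigma\le\infty$,
\begin{equation}\label{E:Loss}
f(y)-\E_y\big[e^{-\sigma/2}Y_\sigma\big]=\E_y\Big[e^{-\sigma/2}g(Y_\sigma)+\int_0^\sigma\alpha e^{-s/2}Y_s1_{\{Y_s>B\}}\,ds\Big].
\end{equation}
We denote by $h_\Delta(y)$ the expectation of the integral when $\sigma=\Delta$ is deterministic.

For real $j>0$ let $J_s=je^{-s/p}$, and call $s\in[0,\infty]$ a \emph{date} if $J_s$ is an integer. For $j=n$ the dates correspond to $t_0,\dots,t_n$, and $J_s$ counts the steps that remain. Let $L(j,y)$ be the infimum of~\eqref{E:Loss} over stopping times whose values are dates. Then $\varepsilon_n=L(n,0)$, and the choice $\sigma=\infty$ shows that $0\le L\le f$.

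For $j>1$ let $k=\lceil j\rceil-1$ and $\Delta=p\log(j/k)$. Backward induction gives
\begin{equation}\label{E:Bellman}
L(j,y)=\begin{cases}
h_\Delta(y)+e^{-\Delta/2}\,\E_yL(k,Y_\Delta),&\text{if }j\notin\N,\\[1mm]
\min\big\{g(y),\ h_\Delta(y)+e^{-\Delta/2}\,\E_yL(k,Y_\Delta)\big\},&\text{if }j\in\N.
\end{cases}
\end{equation}
The reward $e^{-s/2}Y_s$ is an affine function of the starting point with slope $e^{-\alpha s}\le1$. Therefore
\begin{equation}\label{E:Mono}
g(y)-L(j,y)=\sup_\sigma\E_y\big[e^{-\sigma/2}Y_\sigma\big]-y\quad\text{is nonincreasing in }y,
\end{equation}
the supremum being over stopping times whose values are dates.

\subsection{The comparison function}
For $y\le B$ and $j\ge1$ define
\begin{gather*}
P_s\varphi(y)=\E_y\big[e^{-s/2}\varphi(Y_s);\ T>s\big],\\
K(j,y)=P_{p\log j}f(y)=B\,\E_y\big[e^{-T/2};\ J_T<1\big],\qquad
U(j,y)=B\,\E_y\big[e^{-T/2}\min(1,1/J_T)\big].
\end{gather*}
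Then $U\le f$. Since $\min(j,e^{T/p})=1+\int_1^j1_{\{T>p\log v\}}\,dv$, we have
\begin{equation}\label{E:UK}
jU(j,y)=f(y)+\int_1^jK(v,y)\,dv .
\end{equation}

\begin{lemma}\label{L:Spec}
Let $q(s)=e^{-\rho s}$ if $\alpha\ne1/2$, and $q(s)=s^{-3/2}e^{-s/2}$ if $\alpha=1/2$. If $\varphi$ is measurable and $\varphi/f$ is bounded on $(-\infty,B)$, then $P_s\varphi(0)/q(s)$ has a finite limit as $s\to\infty$. For $\varphi=f$ the limit is positive.
\end{lemma}

\begin{proof}
Let $\kappa\ne0$. The semigroup $P_s$ is self-adjoint in $L^2((-\infty,B),e^{-\kappa y^2/2}dy)$. This space contains $f$, because $f$ is bounded on $(-\infty,B)$ and $f\le Ce^{-|\kappa|y^2/2}$ there when $\kappa<0$. Multiplication by $e^{-\kappa y^2/4}$ turns the negative of the generator into
\[ \tfrac12\big(-\partial_y^2+\kappa^2y^2/4-\kappa/2+1\big) \]
with a Dirichlet condition at $B$. This operator has discrete spectrum. Its lowest eigenvalue is simple and equals $\frac12\big(|\kappa|(\mu(b)+\frac12)-\frac\kappa2+1\big)=\rho$. Thus $e^{\rho s}P_s\varphi\to\langle\varphi,\psi\rangle\psi$ in $L^2$, where $\psi>0$ is the normalized ground state of the semigroup. Finally, $P_s\varphi(0)=\langle\pi_1(0,\cdot),P_{s-1}\varphi\rangle$, where $\pi_s$ is the positive symmetric kernel of $P_s$, and $\|\pi_1(0,\cdot)\|^2=\pi_2(0,0)<\infty$.

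For $\kappa=0$ the reflection principle gives
\[ \frac{P_s\varphi(0)}{q(s)}=\frac1{\sqrt{2\pi}}\int_{-\infty}^1\varphi(y)\,e^{-y^2/(2s)}\,s\big(1-e^{-2(1-y)/s}\big)\,dy . \]
By dominated convergence this tends to $\sqrt{2/\pi}\int_{-\infty}^1(1-y)\varphi(y)\,dy$.
\end{proof}

\begin{lemma}\label{L:U}
For $j\ge1$ and $d\ge0$ we have $jU(j,y)\le C\big(1+\min(d,1)\sqrt j\big)$. For fixed $a>0$ and $j\to\infty$,
\[ jU(j,B-a/\sqrt j)\to B\qquad\text{and}\qquad jK(j,B-a/\sqrt j)\to0 . \]
\end{lemma}

\begin{proof}
Let $0\le d\le1$, and let $\zeta$ be the exit time of $Y$ from $(B-1,B)$. Both $\E_y\zeta$ and $\Prob_y(Y_\zeta=B-1)$ are smooth on $[B-1,B]$ and vanish at $B$, so both are at most $Cd$. Splitting according to whether $\zeta>s/2$, we get
\[ \E_y[f(Y_s);T>s]\le Cd\Big(\frac1s+\sup_{v\ge s/2}\E_{B-1}[f(Y_v);T>v]\Big). \]
The supremum tends to $0$ as $s\to\infty$. Indeed, $T<\infty$ almost surely if $\kappa\ge0$, and $Y_v\to-\infty$ almost surely on $\{T=\infty\}$ if $\kappa<0$. Since $p\ge1$, there is thus a finite nonincreasing function $\omega$ on $(1,\infty)$, tending to $0$, such that
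\[ K(v,y)\le v^{-1/2}\min\big(B,\,d\,\omega(v)\big)\qquad\text{for }v>1,\ 0\le d\le1. \]
This gives the limit for $K$. It also shows that $\int_1^2K(v,y)\,dv$ is bounded and tends to $0$ with $d$, and that $\int_2^jK(v,y)\,dv\le d\cdot o(\sqrt j)$. For $d>1$ we use $K(v,y)\le Bv^{-1/2}$. The claims about $U$ now follow from~\eqref{E:UK}.
\end{proof}

\begin{lemma}\label{L:Upper}
We have $L(j,y)\le CU(j,y)$ for $j\ge1$ and $y\le B$. There are constants $a_0$ and $m_0$ such that $L(j,y)<g(y)$ whenever $j\ge m_0$ and $d\ge a_0/\sqrt j$.
\end{lemma}

\begin{proof}
Wait until $T$. If $J_T<2$, take $\sigma=\infty$; the conditional loss is then $Be^{-T/2}$. Otherwise stop at the first date $\sigma\ge T$. In that case $\Delta=\sigma-T\le2p/J_T$, and by~\eqref{E:g} the conditional loss is at most
\[ e^{-T/2}\big(h_\Delta(B)+C\,\E_B(Y_\Delta-B)^2\big)\le Ce^{-T/2}/J_T . \]
This proves the first claim. With Lemma~\ref{L:U} it gives $L\le C(1/j+\min(d,1)/\sqrt j)$, and the second claim follows from the lower bound in~\eqref{E:g}.
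\end{proof}

\subsection{The boundary layer}

\begin{lemma}\label{L:Layer}
With $j$ running through the real numbers,
\[ \lim_{a\to\infty}\ \limsup_{j\to\infty}\ \Big|\,jL(j,B-a/\sqrt j)-\frac{p\alpha B}{4}\Big|=0 . \]
\end{lemma}

\begin{proof}
Substitute $y=B+z\sqrt{p/j}$ and put $\ell_j(z)=jL(j,y)/(p\alpha B)$. Write $z_\pm=\max(\pm z,0)$. For integers $j$ we have $L\le g$, so $0\le\ell_j(z)\le Cz_-^2$. By Lemmas~\ref{L:U} and~\ref{L:Upper} we also have $\limsup_{j\in\N}\ell_j(z)\le C$, with $C$ independent of $z$.

Multiply~\eqref{E:Bellman} by $j/(p\alpha B)$, and let $j\to\infty$ in such a way that $j-k\to\theta\in[0,1]$. Then $j\Delta/p\to\theta$. Locally uniformly in $z$, the term $g$ tends to $z_-^2$ and the term $h_\Delta$ tends to
\[ \chi_\theta(z)=\int_0^\theta\Prob(z+\beta_v>0)\,dv=\E(z+\beta_\theta)_+^2-z_+^2 . \]
The remaining term is $(1+o(1))\,\E\ell_k(Z)$. Here $Z=(Y_\Delta-B)\sqrt{k/p}$ is Gaussian with mean $z+o(1)$ and variance $\theta+o(1)$.

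\emph{Convergence along the integers.} Now $\theta=1$. Let $\Pi\varphi(z)=\E\varphi(z+\beta_1)$, and let $\overline\ell$ and $\underline\ell$ be the pointwise upper and lower limits of $\ell_j$. The densities of $Z$ converge and have a common Gaussian bound. So Fatou's lemma gives
\[ \overline\ell\le\min\{z_-^2,\ \chi_1+\Pi\overline\ell\},\qquad \underline\ell\ge\min\{z_-^2,\ \chi_1+\Pi\underline\ell\}. \]
The difference $\delta=\overline\ell-\underline\ell$ is bounded, vanishes on $[0,\infty)$ and satisfies $0\le\delta\le\Pi\delta$. The random walk $S_i=z+\beta_i$ enters $[0,\infty)$ almost surely, so optional stopping gives $\delta=0$. Hence $\ell_j$ converges to a bounded function $\ell$ with $\ell=\min\{z_-^2,\chi_1+\Pi\ell\}$, and this equation shows that $\ell$ is continuous. One more application of the recursion gives $\ell_j(z_j)\to\ell(z)$ whenever $z_j\to z$. The convergence is therefore locally uniform.

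\emph{The limit of $\ell$ at $-\infty$.} The function $w=\ell+z_+^2$ is bounded on every left half-line and solves
\[ w=\min\{z^2,\ \Pi w\}. \]
By~\eqref{E:Mono}, the nonnegative function $z^2-w=z_-^2-\ell$ is nonincreasing. It vanishes at $0$ and is positive near $-\infty$, so $\{w=z^2\}=[z_*,\infty)$ for some real $z_*$. Let $O_{z,\lambda}$ be the overshoot of $S$ over a level $\lambda>z$. Optional stopping gives
\[ w(z)\le\E(\lambda+O_{z,\lambda})^2,\qquad\text{with equality for }\lambda=z_* . \]
The normal law has increasing hazard rate, so $\Prob(O_{z,\lambda}>v)\le2\Prob(\beta_1>v)$. By the renewal theorem~\cite[Ch.~XI]{Fel71}, $O_{z,\lambda}$ converges in law as $z\to-\infty$ to a variable $R$ with density $\Prob(H>v)/\E H$ on $(0,\infty)$, where $H$ is the first ascending ladder height. The tail bound makes the moments converge too. Consequently
\[ \lim_{z\to-\infty}\ell(z)=\E(z_*+R)^2=\min_\lambda\E(\lambda+R)^2=\Var R . \]
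The value of $\Var R$ is classical, and we recall the computation. For a symmetric continuous step law, the Wiener--Hopf factorization~\cite[Ch.~XVIII]{Fel71} says that $|1-\E e^{i\xi H}|^2$ equals one minus the characteristic function of a step. Since $\E e^{i\xi R}=(\E e^{i\xi H}-1)/(i\xi\,\E H)$, we obtain $(\E H)^2=1/2$ and
\[ |\E e^{i\xi R}|^2=\frac{1-e^{-\xi^2/2}}{\xi^2/2}=1-\frac{\xi^2}4+O(\xi^4). \]
Thus $\Var R=1/4$.

\emph{Non-integer $j$.} By local uniform convergence and the bound $\ell_k\le Cz_-^2$, every limit point of $\ell_j(z)$ along non-integers has the form $\chi_\theta(z)+\E\ell(z+\beta_\theta)$. As $z\to-\infty$ this tends to $1/4$, uniformly in $\theta\in[0,1]$. Taking $z=-a/\sqrt p$ completes the proof.
\end{proof}

\subsection{The case $p\rho\ge1$}
We begin with an estimate that holds in all cases. Let
\[ G=L-\frac{p\alpha}4\,U, \]
and fix $0<\eta<p\alpha/8$. By Lemmas~\ref{L:U} and~\ref{L:Layer} we can choose $a\ge a_0$, and then an integer $m\ge m_0$, such that
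\begin{equation}\label{E:Side}
|G(j,y)|\le\eta\,U(j,y)\qquad\text{for }j\ge m,\ y=B-a/\sqrt j .
\end{equation}
For an integer $M\ge m$ consider the region
\[ \Omega_M=\{(j,y):\ j\ge M,\ y\le B-a/\sqrt j\}. \]
Its boundary consists of the \emph{side} $y=B-a/\sqrt j$ and the \emph{base} $j=M$. Let $\zeta$ be the time at which $(J,Y)$ reaches this boundary. Call a bounded function $\Phi$ \emph{harmonic} on $\Omega_M$ if
\[ \Phi(j,y)=\E_y\big[e^{-\zeta/2}\Phi(J_\zeta,Y_\zeta)\big]\qquad\text{for all }(j,y)\in\Omega_M. \]
An inequality between harmonic functions extends from the side and the base to all of $\Omega_M$.

Since $\zeta<T$, the strong Markov property shows that $U$ is harmonic, and so is $(j,y)\mapsto P_{p\log(j/M)}\varphi(y)$ for bounded $\varphi$. The function $L$ is harmonic as well. Indeed, the integral in~\eqref{E:Loss} vanishes up to time $\zeta$, and by Lemma~\ref{L:Upper} the minimum in~\eqref{E:Bellman} is given by its second term at every date before $\zeta$. So $e^{-s/2}L(J_s,Y_s)$, stopped at $\zeta$, is a martingale.

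On the base of $\Omega_m$ we have $|G|\le C_0f$ with $C_0=1+p\alpha/4$. Together with~\eqref{E:Side} this yields
\begin{equation}\label{E:Comp}
|G(j,y)|\le\eta\,U(j,y)+C_0K(j/m,y)\qquad\text{on }\Omega_m .
\end{equation}
The point $(n,0)$ lies in $\Omega_m$ for large $n$, and by Lemma~\ref{L:Spec}
\begin{equation}\label{E:K}
K(v,0)\sim c\,q(p\log v)\qquad\text{as }v\to\infty .
\end{equation}

In case (i), \eqref{E:K} shows that $K(\cdot,0)$ is integrable and that $K(v,0)=o(1/v)$. By~\eqref{E:UK} and monotone convergence, $nU(n,0)$ tends to the finite limit $B\,\E_0[e^{(1/p-1/2)T};T<\infty]$. In case (ii), $K(v,0)\sim c/v$, so $U(n,0)\sim c\,n^{-1}\log n$. In both cases $K(n/m,0)=o(U(n,0))$. As $\eta$ is arbitrary, \eqref{E:Comp} gives $\varepsilon_n\sim\frac{p\alpha}4U(n,0)$. Since $e^{-T}=1-\tau^*$, this proves (i) and (ii).

\subsection{The case $p\rho<1$}
By~\eqref{E:K}, the function $K(\cdot,0)$ is regularly varying with index $-p\rho\in(-1,0)$. So~\eqref{E:UK} gives
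\[ U(n,0)\sim\frac{K(n,0)}{1-p\rho}. \]
It remains to show that $L(n,0)/U(n,0)$ converges to a positive limit. The ratio is bounded by Lemma~\ref{L:Upper}.

By Lemma~\ref{L:U} we can choose $M\ge m$ so large that $C_0K(j/m,y)\le\eta\,U(j,y)$ on the side of $\Omega_M$. Let $\varphi(y)=G(M,y)$ for $y\le B-a/\sqrt M$, let $\varphi(y)=0$ otherwise, and put
\[ \Phi(j,y)=P_{p\log(j/M)}\varphi(y). \]
The Markov property gives $P_{p\log(j/M)}U(M,\cdot)\le U(j,\cdot)$ and $P_{p\log(j/M)}K(M/m,\cdot)=K(j/m,\cdot)$. Hence~\eqref{E:Comp} implies
\[ |\Phi(j,y)|\le\eta\,U(j,y)+C_0K(j/m,y)\qquad\text{for }j\ge M. \]
So $|G-\Phi|\le3\eta U$ on the side of $\Omega_M$, while $G-\Phi=0$ on its base. It follows that, for large $n$,
\[ |G(n,0)-\Phi(n,0)|\le3\eta\,U(n,0). \]
Since $|\varphi|\le C_0f$, Lemma~\ref{L:Spec} shows that $\Phi(n,0)/U(n,0)$ converges. The upper and lower limits of $L(n,0)/U(n,0)$ therefore differ by at most $6\eta$. As $\eta$ is arbitrary, they coincide.

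For positivity, keep $\eta$, $a$ and $m$ fixed and set
\[ U_m(j,y)=B\,\E_y\big[e^{-T/2}/J_T;\ J_T\ge m\big]\le U(j,y). \]
This function is harmonic on $\Omega_m$ and vanishes on the base. On the side, \eqref{E:Side} gives $L\ge\frac{p\alpha}8U_m$, so this inequality holds on $\Omega_m$. Keeping only the event $\{m\le J_T<2m\}$, we find for large $n$
\[ L(n,0)\ge\frac{p\alpha}{16m}\Big(K\big(\tfrac n{2m},0\big)-K\big(\tfrac nm,0\big)\Big)\sim\frac{p\alpha}{16}\,m^{p\rho-1}\,(2^{p\rho}-1)\,K(n,0). \]
The limit is thus positive, and (iii) follows from~\eqref{E:K}. This proves Theorem~\ref{T:Loss}. \qed

\section{Behavior of the exponent}\label{S:Exp}

To deduce~\eqref{E:Main} we must decide when $\rho(\alpha)<1$, that is, when $\mu(b)<\nu$. This is not immediate, because $\mu(b)$ and $\nu$ move in the same direction as $\alpha$ varies.

\begin{theorem}\label{T:Exp}
The function $\rho$ is continuous on $(0,\infty)$ and satisfies
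\begin{equation}\label{E:Dual}
1-\rho(\alpha)=2\alpha\Big(1-\rho\Big(\frac1{4\alpha}\Big)\Big).
\end{equation}
There is a constant $\alpha_c\in(1,\infty)$ such that
\begin{enumerate}
\item on $[1/(4\alpha_c),1/2]$, the function $\rho$ decreases strictly from $1$ to $1/2$;
\item on $[1/2,\alpha_c]$, it increases strictly from $1/2$ to $1$;
\item $\rho(\alpha)>1$ for all other $\alpha>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $u(\nu,x)=I_{\nu+1}(x)/I_\nu(x)$. This is the mean of $v$ under the probability density proportional to $v^{\nu-1}e^{xv-v^2/2}$ on $(0,\infty)$. So $\partial_xu$ is the variance of $v$, and $\partial_\nu u$ is the covariance of $v$ and $\log v$. Both are positive. Equation~\eqref{E:b} reads $b\,u(\nu,b)=1$. It therefore determines $b$ as a smooth function of $\nu$ alone, with
\begin{equation}\label{E:bprime}
0<-b'(\nu)=\frac{b\,\partial_\nu u}{u+b\,\partial_xu}<\frac{\partial_\nu u}{u^2}.
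\end{equation}
Replacing $\alpha$ by $1/(4\alpha)$ leaves $\nu$ unchanged, hence also $b$ and $\mu(b)$, and divides $|\alpha-1/2|$ by $2\alpha$. Now~\eqref{E:rho} gives~\eqref{E:Dual}.

Let $\alpha>1/2$. Then $\rho=\frac12(1+\mu(b)/\nu)$ is smooth, and $1/2<\rho(\alpha)<\alpha$ because $0<\mu(b)<1$. In particular $\rho$ is continuous from the right at $1/2$. We claim that
\begin{equation}\label{E:Claim}
\rho'(\alpha)>0\qquad\text{whenever }\alpha>1/2\text{ and }\rho(\alpha)\le1 .
\end{equation}

Fix $b$ and work in $L^2((-\infty,b),e^{(b^2-x^2)/2}dx)$; the weight equals $1$ at $b$. Let $\psi_0,\psi_1,\dots$ be an orthonormal basis of Dirichlet eigenfunctions of $-\partial_x^2+x\partial_x$, with eigenvalues $\mu_0=\mu(b)<\mu_1<\cdots$. Put
\[ r_i=\mu_i\langle1,\psi_i\rangle^2\qquad\text{and}\qquad\gamma_i=\frac{\nu}{\nu+\mu_i}. \]
Integrating the eigenvalue equation gives $-\psi_i'(b)=\mu_i\langle1,\psi_i\rangle$. Hadamard's formula $\mu'(b)=-\psi_0'(b)^2$ then becomes
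\begin{equation}\label{E:Had}
-\mu'(b)/\mu(b)=r_0>0 .
\end{equation}
For any $\nu>0$, the function $\varphi=I_\nu/I_\nu(b)$ solves $\varphi''-x\varphi'=\nu\varphi$ with $\varphi(b)=1$. Green's formula gives $(\nu+\mu_i)\langle\varphi,\psi_i\rangle=-\psi_i'(b)$, and integrating the equation gives $u(\nu,b)=\varphi'(b)=\nu\langle\varphi,1\rangle$. By Parseval's identity,
\begin{equation}\label{E:Pars}
u=\sum_ir_i\gamma_i,\qquad\text{and hence}\qquad\nu\,\partial_\nu u=\sum_ir_i\gamma_i(1-\gamma_i)\le u-r_0\gamma_0^2 .
\end{equation}
Termwise differentiation is allowed because $\sum_i\langle1,\psi_i\rangle^2<\infty$.

Now take $b=b(\nu)$ and suppose that $\rho\le1$. Then $\mu(b)\le\nu$, so $\gamma_0\ge1/2$. By~\eqref{E:bprime}, \eqref{E:Had} and~\eqref{E:Pars},
\[ \nu\,\frac{d}{d\nu}\log\frac{\mu(b(\nu))}{\nu}=-r_0\,\nu\,b'(\nu)-1<\frac{r_0(u-r_0/4)}{u^2}-1=-\Big(1-\frac{r_0}{2u}\Big)^2\le0 . \]
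Since $\nu'(\alpha)<0$, this proves~\eqref{E:Claim}.

Next we show that $\rho$ exceeds $1$ somewhere on $(1/2,\infty)$. If not, \eqref{E:Pars} gives $r_0/2\le u=1/b$ at $b=b(\nu)$ for every $\nu>0$. As $\nu\searrow0$ we have $u(\nu,x)\to0$ for each $x$, and so $b(\nu)\to\infty$. Thus $-\mu'(b)/\mu(b)\le2/b$ for all large $b$, and $b^2\mu(b)$ is eventually nondecreasing. But the Rayleigh quotient of $\min(b-x,1)$ shows that $\mu(b)=O(e^{-(b-1)^2/2})$. This is a contradiction.

Let $\alpha_c$ be the smallest $\alpha>1/2$ with $\rho(\alpha)=1$. Then $\alpha_c>1$, because $\rho(\alpha)<\alpha$. Statement (ii) follows from~\eqref{E:Claim}. So does the inequality $\rho>1$ on $(\alpha_c,\infty)$, since $\rho'(\alpha_c)>0$ and at a first return to the value $1$ the derivative could not be positive.

The statements for $\alpha<1/2$ follow from~\eqref{E:Dual}. For (i), note that both factors on its right side are nonnegative and strictly increasing on $[1/(4\alpha_c),1/2]$.
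\end{proof}

\begin{remark}
The invariance of $b$ is also a symmetry of the continuous problem in~\cite{Gor14}: it says that $B(1/(4\alpha))=\sqrt{2\alpha}\,B(\alpha)$.
\end{remark}

\section{Arbitrary dates}\label{S:Any}

The order $1/n$ in~\eqref{E:Quad} cannot be improved by placing the dates differently.

\begin{theorem}\label{T:Any}
For every $\alpha>0$ there is a constant $c>0$ with the following property. If a stopping time $\tau$ takes its values in a deterministic set of $n$ points of $[0,1]$, then $\E X_\tau\le V(\alpha)-c/n$.
\end{theorem}

\begin{proof}
Let $\sigma=-\log(1-\tau)$, and let $\Sigma\subset[0,\infty]$ be the corresponding set of $n$ points. For small $\delta\in(0,B/2)$ let $\zeta$ be the time at which $Y$ first reaches $B-\delta$, and consider the event
\[ A=\big\{\zeta\le1,\ [\zeta,\zeta+\delta^2]\cap\Sigma=\emptyset\big\}. \]
On $A$, either $\sigma<\zeta$ or $\sigma>\zeta+\delta^2$, and at time $\zeta$ it is known which of the two holds. In the first case $e^{-\sigma/2}g(Y_\sigma)\ge c\delta^2$ by~\eqref{E:g}. In the second case, the integral in~\eqref{E:Loss} has conditional expectation at least $e^{-1/2}h_{\delta^2}(B-\delta)$. This is at least $c\delta^2$, because $\Prob_{B-\delta}(Y_s>B)\ge c$ for $\delta^2/2\le s\le\delta^2$. Hence
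\[ V(\alpha)-\E X_\tau\ge c\,\delta^2\,\Prob(A). \]

On $\{\zeta\le1\}$, the law of $Y$ up to time $\zeta$ has density
\[ \exp\Big(-\frac\kappa4\big(Y_\zeta^2-\zeta\big)-\frac{\kappa^2}8\int_0^\zeta Y_s^2\,ds\Big)\le C \]
with respect to Wiener measure. The Brownian hitting times of levels in $[B/2,B]$ have uniformly bounded densities. So $\zeta$ has density at most $C$ on $[0,1]$, and
\[ \Prob(A)\ge\Prob(T\le1)-Cn\delta^2 . \]
Since $\Prob(T\le1)>0$, it suffices to take for $\delta^2$ a small multiple of $1/n$.
\end{proof}

\section{Numerical results and discussion}

The following values were obtained from the power series of $I_\nu$ and $D_\mu$. They are approximations without certified error bounds, and no proof depends on them.
\[
\begin{array}{c|ccccc}
\alpha & 1/(4\alpha_c)\approx0.11 & 1/4 & 1/2 & 1 & \alpha_c\approx2.28\\ \hline
\nu & 0.28 & 1 & & 1 & 0.28\\
b & 1.27 & 0.840 & & 0.840 & 1.27\\
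\mu(b) & 0.28 & 0.462 & & 0.462 & 0.28\\
\rho(\alpha) & 1 & 0.866 & 1/2 & 0.731 & 1
\end{array}
\]
For the Brownian bridge, a graded grid has a loss of order $1/n$ exactly when $p>1/\rho(1)\approx1.37$.

The proof identifies the source of the slow rates. For $p=1$ we have $K(n,0)=\E[X_{\tau^*};\ \tau^*>1-1/n]$. This is the part of $V(\alpha)$ that the continuous rule earns during the last grid interval. When $1/(4\alpha_c)<\alpha<\alpha_c$, it is of larger order than $1/n$, and every rule on the grid loses at least a fixed multiple of it.

The rates are not governed by the size of the last increment. For $\alpha<1/2$ the variable $X_{1-1/n}$ has order $n^{-\alpha}$. One might therefore expect the worst behavior near $\alpha=0$, where $V$ is discontinuous~\cite{Gor14}. By~\eqref{E:Main}, however, each fixed $\alpha<1/(4\alpha_c)$ has the regular rate $1/n$, and the slowest rate belongs to $\alpha=1/2$.

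In case (iii) of Theorem~\ref{T:Loss} we have shown that the constant exists and is positive, but we have no closed formula for it. The best constant in Theorem~\ref{T:Any} is also left open.

\end{document}
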